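\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}

\newcommand{\Rk}{\mathbf{R}_{\mathtt{key}}}
\newcommand{\Rkk}{\mathbf{R}_{\mathtt{key(2)}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\In}{\mathrm{In}}

\begin{document}

\title{Mixing Helps in Key-Dissemination:\\ An Eight-Edge Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In key-dissemination, the terminals of a noiseless network must agree on a
secret function of random bits drawn at the sources. Langberg and Effros
proved that decoding this function directly can be better, by an arbitrarily
large factor in rate, than 2-stage decoding, in which the terminals first
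recover source bits and then compute the key from them. Their proof uses a
growing family of networks and sums two families of rate inequalities. We give
a simpler proof of a stronger statement: on one network with eight edges, two
of which are wiretapped together, the key capacity is $1$ and the 2-stage
capacity is $0$. The converse makes no use of edge capacities. It observes that
the eavesdropper can recover every source bit that both terminals recover.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{key-dissemination} code gives all terminals of a network the same
uniform key $K$ and hides it from an eavesdropper who taps one of several
prescribed sets of edges. The randomness behind $K$ originates at the sources,
but the terminals are not asked to learn what any source drew. A natural way
to build such a code has two stages: multicast some source bits, and then let
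each terminal extract the key from those bits.

The paper of Langberg and Effros \cite{LE22}, which introduced the problem for
noiseless networks, asks whether anything is gained by decoding a mixture of
source bits directly. Its main separation theorem, ``mixing helps''
\cite[Theorem~3.4]{LE22}, says that the gain over 2-stage decoding can exceed
any factor $\alpha$. This note proves that theorem with a single small example,
shown in Figure~\ref{fig:net}, which serves for all $\alpha$ at once. The other
results of \cite{LE22}, on single sources, non-secure linear codes, and
hardness, are neither used nor reproved here.

\subsection{Related work}
\label{sec:related}

The proof in \cite{LE22} builds, for each $\alpha$, an instance with
$\alpha+1$ sources, $\alpha+1$ terminals, and $2(\alpha+1)$ wiretap sets. It
sums a cut-set bound over the terminals, sums a secrecy bound over the sources,
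and combines the two sums to bound the 2-stage rate by $1/\alpha$. We owe three
ingredients to that proof. Our graph is a trimmed copy of its graph for
$\alpha=2$. Our key is its key, the parity of the source bits. It also uses the
fact that a relay through which some sources must reach a terminal knows the
bits that the terminal decodes from them. What we change is the position of
the eavesdropper, who taps the outputs of two relays in place of the inputs of
one. This change removes the need to count rates.

The example also has a precursor in the study of sum-networks. Ramamoorthy and
Langberg \cite{RL13} give a network with three sources and three terminals in
which the sum of the sources cannot be multicast. Its third terminal receives
only a function of the first two sources and a function of the last two, and
these do not suffice to find the sum. Our eavesdropper occupies the position of
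that unsuccessful terminal.

Later work calls the problem \emph{key-cast}. The cost of reconstructing source
bits when one source serves several terminal sets with distinct keys is studied
in \cite{LE23}, using a Plotkin-type bound. Codes secure against several
eavesdropping nodes are given in \cite{SL26}. We know of no earlier instance
with positive key capacity and zero 2-stage capacity. Our comparisons refer to
the arXiv text of \cite{LE22}; we have not examined the full text of the
journal treatment \cite{LEj}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  v/.style={circle,draw,minimum size=6.5mm,inner sep=0pt},font=\small]
\node[v] (s1) at (0,3) {$s_1$};
\node[v] (s3) at (3,3) {$s_3$};
\node[v] (s2) at (6,3) {$s_2$};
\node[v] (u2) at (1.6,1.7) {$u_2$};
\node[v] (u1) at (4.4,1.7) {$u_1$};
\node[v] (d1) at (0,0) {$d_1$};
\node[v] (d2) at (6,0) {$d_2$};
\draw[->] (s1) -- node[left] {$b_1$} (d1);
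\draw[->] (s2) -- node[right] {$b_2$} (d2);
\draw[->] (s1) -- node[above right=-2pt] {$b_1$} (u2);
\draw[->] (s3) -- node[above left=-2pt] {$b_3$} (u2);
\draw[->] (s3) -- node[above right=-2pt] {$b_3$} (u1);
\draw[->] (s2) -- node[above left=-2pt] {$b_2$} (u1);
\draw[->,dashed,thick] (u1) -- node[pos=.68,sloped,below] {$b_2\oplus b_3$} (d1);
\draw[->,dashed,thick] (u2) -- node[pos=.68,sloped,below] {$b_1\oplus b_3$} (d2);
\end{tikzpicture}
\caption{The instance $\cI^*$. Every edge has capacity $1$, and the
eavesdropper sees both dashed edges. The labels describe a code with key
$K=b_1\oplus b_2\oplus b_3$. No 2-stage code has positive rate.}
\label{fig:net}
\end{figure}

\subsection{Main question and results}
\label{sec:questions}

The simplification comes from asking for more than a large ratio.

\begin{question}
\label{q:need}
\textbf{Can mixing be indispensable?} Is there an instance on which a secret
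key can be disseminated, but not by any 2-stage code of positive rate?
\end{question}

\subsubsection{One instance for every gap}
Theorem~\ref{thm:main} answers Question~\ref{q:need} affirmatively, with one
wiretap set consisting of two edges. The theorem of Langberg and Effros is an
immediate consequence (Corollary~\ref{cor:gap}).

\subsubsection{Eavesdropping at a single node}
Their theorem allows arbitrary wiretap sets, but the examples in its proof have
an additional property: each wiretap set is the set of edges entering one node.
Our eight-edge instance lacks this property. So that nothing is lost,
Theorem~\ref{thm:node} recovers the gap $\alpha$ for such eavesdroppers. That
supplement uses a growing network and is a shortened form of the argument in
\cite{LE22}. It is not needed for Corollary~\ref{cor:gap}.

\section{Model}
\label{sec:model}

We use the model of \cite{LE22}. Entropies are in bits, and $\oplus$ is
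addition modulo $2$.

\smallskip\noindent
\textbf{Instances:} An instance $\cI=(G,S,D,\cB)$ consists of a directed
acyclic graph $G=(V,E)$ with edge capacities $c_e$, sources $S\subseteq V$,
terminals $D\subseteq V$, and a family $\cB$ of \emph{wiretap sets}
$\beta\subseteq E$. Every source has an unlimited supply of uniform bits. All
these bits are mutually independent, and there is no other randomness.

\smallskip\noindent
\textbf{Network codes:} In a code of blocklength $n$, edge $e$ carries a
message $X_e$ taking at most $2^{c_en}$ values. Write $X_{\In(v)}$ for the
messages entering $v$, together with the bits of $v$ if it is a source. Every
message leaving $v$ is a function, not necessarily linear, of $X_{\In(v)}$.

\smallskip\noindent
\textbf{Key codes:} A \emph{key code} of rate $R$ is a network code together
with a uniform random variable $K$ of entropy $Rn$ that satisfies two
conditions.
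\begin{itemize}
\item \textbf{Decoding:} $H(K\mid X_{\In(d)})=0$ for every $d\in D$.
\item \textbf{Secrecy:} $K$ is independent of $(X_e:e\in\beta)$ for every
$\beta\in\cB$.
\end{itemize}

\smallskip\noindent
\textbf{2-stage codes:} A key code is \emph{2-stage} if some collection $M$ of
source bits satisfies
\[
H(M\mid X_{\In(d)})=0\ \text{ for all } d\in D,\qquad H(K\mid M)=0.
\]
Only $K$ has to be secret, and the code may use further source bits outside
$M$, for example as masks. We write $M_i$ for the part of $M$, possibly empty,
that is drawn at source $s_i$.

\begin{definition}[Capacities]
The key capacity $\Rk(\cI)$ is the supremum of those $R$ for which key codes of
rate at least $R$ exist at infinitely many blocklengths. The 2-stage capacity
$\Rkk(\cI)$ is the same supremum taken over 2-stage codes.
\end{definition}

Repeating a code with fresh source bits preserves its rate and all the
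conditions above. One code therefore suffices for a lower bound on either
capacity.

\section{Formal statement of results}
\label{sec:results}

The instance $\cI^*$ of Figure~\ref{fig:net} has sources $s_1,s_2,s_3$, relays
$u_1,u_2$, terminals $d_1,d_2$, and the eight unit-capacity edges
\begin{align*}
s_2,s_3&\to u_1, & u_1,s_1&\to d_1,\\
s_1,s_3&\to u_2, & u_2,s_2&\to d_2.
\end{align*}
Its only wiretap set is $\{(u_1,d_1),(u_2,d_2)\}$.

\begin{theorem}[Mixing can be indispensable]
\label{thm:main}
$\Rk(\cI^*)=1$ and $\Rkk(\cI^*)=0$.
\end{theorem}

Taking $\cI=\cI^*$ for every $\alpha$ gives \cite[Theorem~3.4]{LE22}. We include
$\Rk(\cI)=1$ in the statement, since the inequality alone would hold on any
instance of zero key capacity.

\begin{corollary}[Mixing helps; Langberg and Effros]
\label{cor:gap}
For each integer $\alpha>1$, some instance $\cI$ satisfies
\[
1=\Rk(\cI)\ge\alpha\,\Rkk(\cI).
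\]
\end{corollary}

The supplement on node eavesdroppers is the following. A \emph{relay} is a node
that is neither a source nor a terminal.

\begin{theorem}[Single-node eavesdroppers; cf.\ \cite{LE22}]
\label{thm:node}
For each integer $\alpha>1$ there is a unit-capacity instance $\cI_\alpha$,
whose wiretap sets are the sets of edges entering the individual relays, with
$\Rk(\cI_\alpha)=1$ and $\Rkk(\cI_\alpha)=1/\alpha$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We first describe the idea. The untapped edge into $d_1$ depends on $s_1$
alone. It helps $d_1$ to compute a mixture involving $s_1$, but it is of no use
for recovering bits of $s_2$ or $s_3$. Those must be readable from the tapped
edge. Likewise, the bits that $d_2$ recovers from $s_1$ and $s_3$ must be
readable from the other tapped edge. The two tapped edges thus expose all of
$M$.

In both proofs, $Y_i$ denotes the message on $(u_i,d_i)$ and $Z_i$ the message
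on $(s_i,d_i)$, so that $X_{\In(d_i)}=(Y_i,Z_i)$.

\subsection*{\textbf{Proof of Theorem~\ref{thm:main}:}
$\Rk(\cI^*)=1$ and $\Rkk(\cI^*)=0$}

\begin{IEEEproof}
\emph{Key capacity.} Let each $s_i$ send one bit $b_i$ on its outgoing edges,
and let the relays send $Y_1=b_2\oplus b_3$ and $Y_2=b_1\oplus b_3$. Terminal
$d_i$ computes
\[
K=Y_i\oplus b_i=b_1\oplus b_2\oplus b_3 .
\]
Flipping all three bits fixes $(Y_1,Y_2)$ and flips $K$, so $K$ is uniform
given $(Y_1,Y_2)$. This is a key code of rate $1$. No key code does better,
since secrecy and decoding at $d_1$ give $H(K)=H(K\mid Y_1)\le H(Z_1)\le n$.

\emph{2-stage capacity.} Take any 2-stage code. The triple $(M_2,M_3,Y_1)$ is a
function of the bits of $s_2$ and $s_3$, whereas $Z_1$ is a function of the
bits of $s_1$. The triple is therefore independent of $Z_1$. Since $d_1$
decodes $M$,
\begin{equation}
\label{eq:drop}
H(M_2,M_3\mid Y_1)=H(M_2,M_3\mid Y_1,Z_1)=0 .
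\end{equation}
By symmetry, $Y_2$ determines $(M_1,M_3)$. Hence $(Y_1,Y_2)$ determines $M$,
and with it $K$. Secrecy now gives $H(K)=H(K\mid Y_1,Y_2)=0$.
\end{IEEEproof}

This also completes the proof of Corollary~\ref{cor:gap}.

\begin{remark}
The vanishing of the 2-stage rate does not depend on exact decoding or perfect
secrecy. The first equality in \eqref{eq:drop} and its mirror image hold for
every network code on $\cI^*$ and every finite collection $M$ of source bits.
Thus
\begin{align*}
H(K)&\le I(K;Y_1,Y_2)+H(K\mid M)+H(M\mid Y_1,Y_2)\\
&\le I(K;Y_1,Y_2)+H(K\mid M)\\
&\qquad+H(M\mid Y_1,Z_1)+H(M\mid Y_2,Z_2).
\end{align*}
If the last four terms are all $o(n)$, the key rate tends to zero.
\end{remark}

\subsection*{\textbf{Proof of Theorem~\ref{thm:node}:}
a gap of exactly $\alpha$ when the eavesdropper observes one relay}

\begin{IEEEproof}
Let $r=\alpha+1$. For $1\le i\le r$, the instance $\cI_\alpha$ has a source
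$s_i$, a relay $u_i$ fed by every source except $s_i$, and a terminal $d_i$ fed
by $u_i$ and $s_i$. All capacities are $1$, and the edges entering each $u_i$
form a wiretap set. This is the instance of \cite{LE22} with its single-input
relays replaced by direct edges.

Let each $s_i$ send one bit $b_i$, and put $K=b_1\oplus\dots\oplus b_r$. This
key is secret, as $u_i$ does not see $b_i$. If each relay sends the parity of
its inputs, we get a key code with $n=1$. If it forwards all $\alpha$ inputs,
we get a 2-stage code with $n=\alpha$. The rates are $1$ and $1/\alpha$.

In any key code, $Y_i$ is a function of the inputs of $u_i$, so
$H(K)=H(K\mid Y_i)\le H(Z_i)\le n$. Suppose that the code is 2-stage. As in
\eqref{eq:drop}, $Z_i$ is independent of $((M_j)_{j\ne i},Y_i)$, so $Y_i$ alone
determines $(M_j)_{j\ne i}$. It follows that
$H(K)=H(K\mid Y_i)\le H(M\mid Y_i)\le H(M_i)$. Since the $M_i$ are independent,
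\[
\alpha H(K)\le H(M_2,\dots,M_r)\le H(Y_1)\le n,
\]
and the rate is at most $1/\alpha$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclude}

The unbounded advantage of direct decoding over 2-stage decoding is already
present in a network with three sources, two terminals, and one pair of tapped
edges. There, a parity code delivers a secret key at rate $1$, while every
source bit decoded by both terminals is known to the eavesdropper. The second
fact does not involve the edge capacities, so no added bandwidth on these edges
would make 2-stage decoding succeed. For an eavesdropper confined to one node,
the networks used here and in \cite{LE22} have on the order of $\alpha^2$ edges.
We have not determined how small a network with gap $\alpha$ can be under that
restriction.

\begin{thebibliography}{9}

\bibitem{LE22}
M.~Langberg and M.~Effros.
\newblock Network coding multicast key-capacity.
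\newblock In \emph{IEEE Information Theory Workshop (ITW)}, 2022.
\newblock arXiv:2202.03918.

\bibitem{RL13}
A.~Ramamoorthy and M.~Langberg.
\newblock Communicating the sum of sources over a network.
\newblock \emph{IEEE Journal on Selected Areas in Communications},
31(4):655--665, 2013.
\newblock arXiv:1001.5319.

\bibitem{LE23}
M.~Langberg and M.~Effros.
\newblock Multiple key-cast over networks.
\newblock arXiv:2302.03524, 2023.

\bibitem{SL26}
R.~Sayyari and M.~Langberg.
\newblock Secure (multiple) key-cast over networks: Multiple eavesdropping
nodes.
\newblock arXiv:2605.12209, 2026.

\bibitem{LEj}
M.~Langberg and M.~Effros.
\newblock Key-cast over networks.
\newblock \emph{IEEE Transactions on Information Theory}.

\end{thebibliography}

\end{document}
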